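# A Sharp Threshold for Recovering Random Manhole Labels, Attained in Polynomial Time under a Lower Eigenvalue Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wastewater surveillance programs must learn which of many connected manholes predict confirmed cases. With one binary label per manhole, this leads to a mixed integer least squares problem that is NP-hard in general. We ask whether exhaustive search buys any statistical power. We assume Gaussian noise, independent Bernoulli labels with a fixed known mean, and a Gram matrix whose smallest eigenvalue is at least a fixed fraction of its largest diagonal entry. Correlations are otherwise arbitrary, and the condition number may grow linearly with the number of manholes. When the continuous parameters are known, we prove that every such design has a sharp critical noise level. Above it by any fixed factor, every estimator fails to recover the labels. Below it by any fixed factor, an annealed Gibbs sampler recovers all of them in polynomial time. The critical level can be approximated in polynomial time as well. For unknown, polynomially bounded parameters and outcomes, a grid version succeeds whenever the mixed integer estimator is consistent at both the true and a slightly larger noise level. The exponent of the running time is large.

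*Key words and phrases:* Exact recovery, mixed integer optimization, sharp threshold, simulated annealing, transitional model.

## 1. Introduction

Sampling sewage is expensive, so a surveillance program can keep only part of its network of manholes. Zhang, Zhang, Xi and Song (henceforth ZZXS) attach a binary label to each of $m$ manholes and regress daily case counts on the pooled signal of those labeled one. They estimate the labels by mixed integer optimization (MIO). Their consistency theorem requires a grouping sensitivity larger than a constant multiple of $\sigma^2\log(m)/T$, where $\sigma$ is the noise level and $T$ is the number of days. They report that the solver slows down or fails beyond about 100 manholes.

Two questions remain. How much noise can label recovery tolerate on a given network? Can that limit be reached without exponential search? Binary least squares is NP-hard (Verdú, 1989), and sewer data do not fit the usual remedies. Manholes share an epidemic curve and overlapping catchments, so the Gram matrix can have large eigenvalues at many scales. As ZZXS stress, irregular pipelines also make a spatial correlation model hard to justify.

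Existing sharp results with efficient procedures restrict this dependence. Papailiopoulos (2026) reaches the maximum likelihood threshold for binary signals and square designs with independent Gaussian entries, improving on the box relaxation (Hu and Lu, 2020). For sparse signals, Ndaoud and Tsybakov (2020) treat independent designs. Jin, Zhang and Zhang (2014) and Ke, Jin and Fan (2014) obtain optimal Hamming rates when the Gram matrix is sparse or can be made sparse by filtering. Under general dependence, Gao and Aragam (2025) study minimax sample sizes and computational barriers. Chandrasekaran, Meka and Stavropoulos (2025) handle essentially arbitrary designs with random sparse supports, for prediction and with a polynomial loss in sample size.

We answer both questions for Gaussian noise, Bernoulli labels and known continuous parameters. The only assumption on the design is a lower bound on its smallest eigenvalue relative to its column norms. Each such design has a sharp threshold, and a polynomial-time estimator attains it to within any fixed factor $1+\varepsilon$. To our knowledge, neither statement was previously known without further restrictions on the correlations. The square Gaussian design violates our assumption, so the theorem of Papailiopoulos is complementary.

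The estimator blurs the large eigenvalues of the Gram matrix with artificial noise, then removes the blur on a schedule computed from the design. We show that a Gibbs sampler can always follow this schedule. If the schedule stalls, we show that recovery is impossible at a slightly larger noise level.

Several tools come from earlier work. Small connected sets in a graph of strong correlations are central to Jin, Zhang and Zhang (2014). Annealing under weak Poincaré inequalities follows Huang et al. (2025). Galanis and Štefankovič (2026) derive such inequalities from the disagreements between two equilibrium samples. We combine that device with the decomposition of Bauerschmidt and Bodineau (2019), the random submatrix method of Tropp (2008), and the theorem of Park and Pham (2024).

Section 2 describes the model and the procedure, and Section 3 states the guarantees. Section 4 works out a threshold explicitly, and Section 5 discusses limitations. The proofs are in the Supplementary Material that follows.

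## 2. Methodology

### 2.1 Model Formulation

Let $G_j(t)$ be the reading at manhole $j$ on day $t$, $w_j$ its weight, and $\alpha_j\in\{0,1\}$ its label. The transitional model of ZZXS is
$$y(t)=\sum_{p=1}^P b_p\sum_{j=1}^m\alpha_jw_jG_j(t-p)+\sum_{q=1}^Q\gamma_qy(t-q)+\gamma_0+e(t),\qquad P\vee Q<t\le T. \tag{2.1}$$
Their normalizing sum $\sum_j\alpha_jw_j$ is absorbed into $b_p$, and we regard $\vartheta=(b,\gamma,\gamma_0,\sigma)$ as fixed. Until Section 2.3, $\vartheta$ is known. Subtracting the autoregressive terms and the intercept gives
$$\tilde y=X\alpha+e,\qquad X_{tj}=w_j\sum_p b_pG_j(t-p).$$

Put $z=2\alpha-\mathbf 1$, $\Omega=X^\top X/(4\sigma^2)$ and $\Lambda=\max_j\Omega_{jj}$. For Gaussian errors, a sufficient statistic is
$$Y=X^\top(\tilde y-X\mathbf 1/2)/(2\sigma^2)\sim N(\Omega z,\Omega).$$
For a positive definite $M$, call $Y_M\sim N(Mz,M)$ an *$M$-observation*. Its posterior is
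$$\nu(z')\propto \mathbb P(z=z')\exp(Y_M^\top z'-z'^\top Mz'/2). \tag{2.2}$$
If $M\preceq M'$, an $M'$-observation can be degraded to an $M$-observation by
$$Y_M=MM'^{-1}Y_{M'}+N(0,M-MM'^{-1}M). \tag{2.3}$$
Given $z$, the difference $Y_{M'}-Y_M$ is then $N((M'-M)z,M'-M)$.

### 2.2 Estimation via Spectral Annealing

Fix $\kappa,\varepsilon\in(0,1]$ and suppose that $\lambda_{\min}(\Omega)\ge\kappa\Lambda$. The procedure returns an estimate $\hat\alpha=(\hat z+\mathbf 1)/2$. It also returns a verdict, *accept* or *reject*, that depends on the design and $\sigma$ but not on the outcomes.

If $\Lambda>4\kappa^{-1}\log m$, it accepts, and if $\Lambda<\kappa\log m$, it rejects. In both cases $\hat z=\operatorname{sign}(\Omega^{-1}Y)$. In the remaining *critical range*, set
$$c=\frac{\kappa^2}{4},\quad \eta=\Big\lceil \frac{10}{\varepsilon c}\Big\rceil^{-1},\quad \omega=\frac{\eta^2}{100},\quad K=\frac{25}{\omega},\quad S=\frac{1-\eta/2}{\omega},\quad \eta_s=\eta(2-s\omega),$$
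$$\lambda=2c\log m,\qquad \delta=m^{-\omega},\qquad \rho=m^{3\omega-c},\qquad R=\Omega-\lambda I\succ0 .$$
Both $K$ and $S$ are integers, and $\eta\le\eta_s\le2\eta$ for $0\le s\le S$.

**Schedule.** Start with $R_0=0$ and $d^0=\mathbf 1$. At stage $s=0,\dots,S$, let the graph $\mathcal G_s$ join $i\ne j$ whenever $|(R_r)_{ij}|>\delta$ for some $r\le s$. Let $\mathcal C_s$ be the set of *clusters*, namely vectors $u\in\{0,\pm1\}^m$ whose support is connected in $\mathcal G_s$ and has size $1\le|u|\le K$. Writing $u\ni i$ for $u_i\ne0$, define
$$W_s(u)=\rho^{|u|}e^{-u^\top R_su/2},\qquad \mu_i^s=\sum_{u\in\mathcal C_s,\ u\ni i}W_s(u).$$
The number $\mu_i^s$ serves as the error rate of label $i$. For $s<S$, put
$$d_i^{s+1}=\max(\delta d_i^s,\ m^{\eta_s}\mu_i^s),\qquad R_{s+1}=(R^{-1}+D_{s+1})^{-1}, \tag{2.4}$$
where $D_s=\operatorname{diag}(d^s)$. Thus label $i$ is blurred with a variance that stays well above its current error rate.

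**Verdict.** Stage $s$ *passes* if
$$\sum_i\mu_i^s\le h_s:=m^{1-(s+1)\omega-\eta_s}.$$
The procedure accepts if all of the stages $0,\dots,S$ pass, and rejects otherwise.

**Estimate.** Let $\Omega_s=\lambda I+R_s$. Lemma 1 shows that $\Omega_0\preceq\dots\preceq\Omega_S\preceq\Omega$.

1. Divide each segment from $\Omega_s$ to $\Omega_{s+1}$ into $m^6$ equal steps. Generate an observation at each point by applying (2.3) repeatedly, downward from $Y$.
2. Draw from the posterior at $\Omega_0=\lambda I$, which is a product measure.
3. Visit the other points in increasing order. At each, make $n=\lceil m^{21}e^{2K^2\Lambda}\rceil$ Gibbs updates for its posterior. An update resamples one uniformly chosen coordinate.
4. Return the final state as $\hat z$.

### 2.3 Model Extension with Unknown Parameters

Suppose that $\vartheta$ is unknown, with its coordinates and $1/\sigma$ bounded by $(m+T)^C$. Take a grid of mesh $(m+T)^{-C'}$, where $C'$ is large in terms of $C$. Run Section 2.2, with $\kappa/2$ in place of $\kappa$, at every grid point whose design satisfies the corresponding eigenvalue bound. This yields a list of label vectors. Return the one with the smallest residual sum of squares in (2.1), minimized over $(b,\gamma,\gamma_0)$. The MIO estimator minimizes the same criterion over all label vectors.

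### 2.4 Implementation

We count real arithmetic, elementary functions and random draws at unit cost. There are at most $(2m+1)^K$ clusters, and $e^{2K^2\Lambda}\le m^{8K^2/\kappa}$ in the critical range. For fixed $\kappa,\varepsilon,P,Q$ and $C$, both procedures therefore run in time polynomial in $m$ and $T$.

## 3. Theoretical Guarantees

**Condition 1.** *(Gaussian noise and random labels) The readings and initial outcomes are nonrandom. The errors are independent $N(0,\sigma^2)$. The labels are independent Bernoulli$(\pi)$ variables, independent of the errors, with $\pi\in(0,1)$ fixed and known.*

**Condition 2.** *(Lower eigenvalue bound) For a fixed $\kappa\in(0,1]$, $\lambda_{\min}(X^\top X)\ge\kappa\max_j(X^\top X)_{jj}>0$.*

After scaling, Condition 2 says that the Gram matrix is $\kappa I$ plus an arbitrary positive semidefinite matrix with diagonal at most $1-\kappa$. The first term represents variation private to each manhole, such as assay error. The second may encode any network, and its norm may be of order $m$.

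With $\vartheta$ known, let $\Psi(\sigma)$ be the largest probability of recovering $\alpha$ exactly, over all estimators. Let $B(\sigma)$ be the smallest expected number of wrong labels.

**Theorem 1.** *Assume Conditions 1 and 2 with $\vartheta$ known, and fix $\varepsilon\in(0,1]$. As $m\to\infty$, the polynomial-time procedure of Section 2.2 satisfies the following, uniformly in $X$ and $\sigma$.*

*(a) If it accepts, then $\mathbb P(\hat\alpha\ne\alpha)\le m^{-\eta/2}$ for large $m$.*

*(b) If it rejects, then $\Psi((1+\varepsilon)\sigma)=o(1)$.*

*(c) Whatever the verdict, if $\Lambda\ge\kappa\log m$, then for large $m$*
$$\mathbb E\|\hat\alpha-\alpha\|_1\le m^{-\eta/2}\max\{1,\ B((1+\varepsilon)\sigma)\}.$$

The function $\Psi$ is continuous and nonincreasing, with limits $1$ and $\max(\pi,1-\pi)^m$. For large $m$ we may therefore choose $\sigma_*=\sigma_*(X)$ with $\Psi(\sigma_*)=1/2$.

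**Corollary 1.** *Under the assumptions of Theorem 1, uniformly in $X$:*

*(a) if $\sigma\le\sigma_*/(1+\varepsilon)$, then $\mathbb P(\hat\alpha=\alpha)\to1$;*

*(b) if $\sigma\ge(1+\varepsilon)\sigma_*$, then every estimator recovers $\alpha$ with probability $o(1)$;*

*(c) for large $m$, $\sigma_*$ can be computed to within a factor $(1+\varepsilon)^2$ in deterministic polynomial time.*

**Corollary 2.** *Assume Conditions 1 and 2 with $\vartheta$ unknown and $P,Q$ fixed. Suppose that $|w_jG_j(t)|$, the absolute coordinates of $\vartheta$, $1/\sigma$ and $\mathbb Ey(t)^2$ are at most $(m+T)^C$ for a known $C$, the last at both noise levels $\sigma$ and $(1+\varepsilon)\sigma$. If $\liminf\Psi((1+\varepsilon)\sigma)>0$, then the list of Section 2.3 contains $\alpha$ with probability tending to one.*

*In particular, suppose that at both noise levels $\alpha$ is the unique MIO solution with probability tending to one. Then the polynomial-time estimator of Section 2.3 is selection consistent.*

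Corollary 1 says that exhaustive search offers no first-order gain in noise tolerance on any design satisfying Condition 2. Theorem 1(c) extends the comparison to noise levels where some errors are unavoidable.

The proof has two halves. Along the schedule, two posterior draws disagree only on a set where the Gram matrix is nearly block diagonal, and this makes annealing work (Sections S1–S4). At the first failing stage, we assemble many clusters into a competitor far more probable than the truth. Removing the remaining blur supplies too little information to restore the truth (Section S5).

## 4. An Analytic Example

Fix $\kappa,\chi\in(0,1)$. Let $F$ be an orthogonal projection of rank $m^\chi$ with constant diagonal, and put $L=m^{1-\chi}$. Assume that the off-diagonal entries of $LF$ are at most $m^{-\chi/3}$ in absolute value. Random rows of a Hadamard matrix give such projections. Consider
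$$\Omega=a\log m\,\{\kappa I+(1-\kappa)LF\},\qquad \kappa\le a\le4/\kappa,$$
which describes $m^\chi$ shared sources spread over the network.

For small $\varepsilon$, the graphs $\mathcal G_s$ are empty and each $D_s$ is a multiple of $I$. As long as the earlier stages pass, $D_s=\delta^sI$. Applying (2.4) to the two eigenvalues of $R$ gives
$$\mu_i^s=\begin{cases}m^{3\omega-a\kappa/2+o(1)},&0<s\omega\le1-\chi,\\ m^{3\omega-a/2+o(1)},&s\omega>1-\chi.\end{cases}$$
Up to terms of order $\eta$, all stages pass exactly when $a\kappa/2>1-\chi$ and $a/2>1$. Letting $\varepsilon\to0$ in Theorem 1, the threshold is
$$a_*=2\max\{1,\ (1-\chi)/\kappa\}.$$

Every principal submatrix of bounded size equals $a\log m\,I+o(1)$, so local comparisons would suggest the threshold $2$. Rounded least squares makes $m^{1-a\kappa/2+o(1)}$ errors on average, which points to $2/\kappa$. For $\kappa=0.1$ and $\chi=0.7$ these values are 2 and 20, while the true threshold is 6.

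## 5. Concluding Remarks

Under Conditions 1 and 2, with known continuous parameters, the statistical and polynomial-time thresholds for manhole selection coincide to first order. The result concerns what is computationally possible. Its exponents are far too large for the procedure to replace a commercial solver.

The guarantees average over the labels and do not cover every label vector. Condition 2 forces $T\ge m$. Some restriction on $X$ appears necessary, since a design with one row already encodes subset sum. Non-Gaussian errors, several biomarkers and a practical schedule remain open.

## Supplementary Material

Sections S1–S5 concern the critical range, so $\Lambda=O(\log m)$. Throughout, $m$ is large. All implied constants and rates in these sections depend only on $(\kappa,\varepsilon,\pi)$.

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $j\sim_si$ denotes adjacency in $\mathcal G_s$. The *$s$-components* of a set are the components of the subgraph it induces in $\mathcal G_s$. Those of a vector are its restrictions to the $s$-components of its support.

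Let $J_s$ be $R_s$ with its diagonal and its entries on edges of $\mathcal G_s$ set to zero. Its entries are at most $\delta$ in absolute value. A set $V$ is *$s$-weak* if
$$\|(J_s)_{VV}\|\le\delta^{1/2}\quad\text{and}\quad\max_{1\le i\le m}\|(J_s)_{iV}\|\le\delta^{1/2}.$$
It is *$s$-tame* if, in addition, its $s$-components have size at most $K$. Every set is $0$-tame.

We use two results from the literature.

**(F1)** (Tropp, 2015, Theorem 5.1.1.) Independent positive semidefinite $N\times N$ random matrices $Z_k$ of norm at most $L$ satisfy $\mathbb E\|\sum Z_k\|\le2\|\sum\mathbb EZ_k\|+L\log N$.

**(F2)** (Park and Pham, 2024; in this form Park and Vondrák, 2023, Theorem 1.) Let $\mathcal B$ be an increasing family of subsets of a finite set $\mathcal X$. Include each $u\in\mathcal X$ independently with probability $q(u)\in(0,1)$, and suppose the resulting set lies in $\mathcal B$ with probability at most $1/2$. Then there is a family $\mathcal H$ such that every member of $\mathcal B$ contains a member of $\mathcal H$, and
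$$\sum_{\mathcal A\in\mathcal H}\ \prod_{u\in\mathcal A}\frac{q(u)}{4\log_2(2|\mathcal X|)+7}\le\frac12 .$$

### S1. The schedule

Put $\ell=8/\eta$, so that $\ell\omega=0.08\eta$. Note that $c\ge\varepsilon c\ge10\eta$.

**Lemma 1.** *The vectors $d^s$ are nonincreasing, and hence $R_0\preceq\dots\preceq R_S\preceq R$. For $r\le s\le S$,*
$$R_rD_sR_r\preceq R_r,\qquad \sum_{j\sim_si}d_j^s\le S\Lambda\delta^{-2}. \tag{S.1}$$
*If also $0<s-r\le\ell$, then*
$$\sum_{u\in\mathcal C_s\setminus\mathcal C_r,\ u\ni i}W_s(u)\le m^{-\eta/2}\mu_i^r,\qquad\text{and hence}\qquad\mu_i^s\le2\mu_i^r. \tag{S.2}$$

*Proof.* Since $\mu_i^0=2\rho$, we have $d^1\le d^0$. Suppose that $d^0\ge\dots\ge d^s$.

Then $R_r\preceq D_r^{-1}\preceq D_s^{-1}$, which gives the first part of (S.1). Its diagonal entries give $\sum_jd_j^s(R_r)_{ij}^2\le\Lambda$. Summing over $1\le r\le s$ gives the second part.

By (2.4), $\mu^r\le m^{-\eta}d^{r+1}\le m^{-\eta+\ell\omega}d^s$. Hence $\beta:=\max_i\sum_{j\sim_si}\mu_j^r\le m^{-0.9\eta}$. A cluster $u\ni i$ in $\mathcal C_s\setminus\mathcal C_r$ has $r$-components $u_1,\dots,u_k$ with $k\ge2$. Order them so that $u_1\ni i$ and each later one is adjacent in $\mathcal G_s$ to an earlier one. Entries of $R_r$ between different components are at most $\delta$, so
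$$W_s(u)\le W_r(u)\le e^{K^2\delta}\prod_aW_r(u_a).$$
Summing over $u_k,\dots,u_1$ in turn bounds the first sum in (S.2) by $2\mu_i^r\sum_{k\ge2}(K\beta)^{k-1}\le m^{-\eta/2}\mu_i^r$.

Finally, $m^{\eta_s}\mu^s\le2m^{\eta_s}\mu^{s-1}\le m^{\eta_{s-1}}\mu^{s-1}\le d^s$. Thus $d^{s+1}\le d^s$ when $s<S$, which completes the induction. ∎

### S2. Sparse random families are nearly block diagonal

**Lemma 2.** *Let $\theta\in\{\omega,\omega/(4K)\}$, $K_\theta=25/\theta$ and $1\le s\le S$. Let $q>0$ on $\mathcal C_{s-1}$ satisfy $\sum_{u\ni i}q(u)\le\delta^3d_i^s$ for all $i$. Let $\mathcal F\subseteq\mathcal C_{s-1}$ be a random family with disjoint supports such that*
$$\mathbb P(\mathcal F\supseteq\mathcal A)\le\prod_{u\in\mathcal A}m^{-2\theta|u|}q(u)\quad\text{for every }\mathcal A. \tag{S.3}$$
*With probability at least $1-m^{-20}$, the union $V$ of its supports is $s$-weak and has $s$-components of size at most $K_\theta$.*

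*Proof. Component sizes.* In a larger component, choose members of $\mathcal F$ one at a time, each adjacent to an earlier one, until their total size exceeds $K_\theta$. By (S.1) and (S.3), such a sequence exists with probability at most
$$m^{-2\theta K_\theta}\cdot m\sum_{k\ge0}(K_\theta S\Lambda\delta)^k\le2m^{-49}.$$

*An independent family.* Write $J=J_s$ and $\Pi=\delta^3D_s$. By (S.1), $\sum_j\Pi_{jj}J_{ij}^2\le\delta^2$ for every $i$. The absolute row sums of $(R_s-J)\Pi$ are at most $\Lambda(\delta^3+S\Lambda\delta)$, which bounds its spectral radius. Also $\|\Pi^{1/2}R_s\Pi^{1/2}\|\le\delta^3$. Hence
$$\|\Pi^{1/2}J\Pi^{1/2}\|=O(\delta\log^2m).$$

Let $\mathcal F'$ contain each $u$ independently with probability $q(u)$. A family used as a matrix index lists the coordinates of its members, with repetitions. Applying (F1) to diagonal matrices gives
$$\mathbb E\max_i\|J_{i\mathcal F'}\|^2=O(\delta^2\log m). \tag{S.4}$$
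For a fixed matrix $A$ with $m$ columns and $m^{O(1)}$ rows, (F1) also gives
$$\mathbb E\|A_{\cdot\mathcal F'}\|^2\le2\|A\Pi^{1/2}\|^2+O(\log m)\max_j\|A_{\cdot j}\|^2. \tag{S.5}$$

Any fixed partition of $\mathcal C_{s-1}$ into two parts splits $\mathcal F'$ into independent families $\mathcal F_1$ and $\mathcal F_2$. Apply (S.5) first to $A=\Pi^{1/2}J$ and $\mathcal F_1$. Then apply it, given $\mathcal F_1$, to $A=J_{\mathcal F_1\cdot}$ and $\mathcal F_2$. With (S.4), this yields $\mathbb E\|J_{\mathcal F_1\mathcal F_2}\|^2=O(\delta^2\log^4m)$.

The diagonal blocks of $J_{\mathcal F'\mathcal F'}$ have norm at most $K\delta$. The rest of this matrix is four times the average over all partitions of $J_{\mathcal F_1\mathcal F_2}$, padded with zeros. Thus $\mathbb E\|J_{\mathcal F'\mathcal F'}\|=O(\delta\log^2m)$.

*Transfer to $\mathcal F$.* Let $\mathcal B$ consist of the families whose union $U$ has $\|J_{UU}\|>\delta^{2/3}$ or $\max_i\|J_{iU}\|>\delta^{2/3}$. It is increasing, and $\mathbb P(\mathcal F'\in\mathcal B)\to0$ by Markov's inequality. Since $\log|\mathcal C_{s-1}|=O(\log m)$, (F2) provides $\mathcal H$ with
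$$\sum_{\mathcal A\in\mathcal H}\prod_{u\in\mathcal A}m^{-\theta}q(u)\le1/2.$$

Remove from $\mathcal F$ a maximal collection of disjoint members of $\mathcal H$ contained in it. What remains is not in $\mathcal B$. By (S.3), more than $K_\theta$ clusters are removed with probability at most $m^{-\theta K_\theta}\sum_{k\ge1}2^{-k}=m^{-25}$. Otherwise, restoring them adds at most $KK_\theta$ coordinates. This increases each row norm by $O(\delta)$, and therefore the operator norm by $O(\delta^{2/3})$. So $V$ is $s$-weak. ∎

### S3. The disagreement between two posterior draws

For a random sign vector $v$, write $\mathcal E(f)=\sum_i\mathbb E\operatorname{Var}(f(v)\mid v_{-i})$.

**Lemma 3.** *Partition $V$ into blocks of size at most $K$. Let $M$ be symmetric with entries bounded by $\Lambda$, and suppose its off-block part $O$ has $\|O\|\le1/(8K)$. If $v\in\{\pm1\}^V$ has probability proportional to $e^{-v^\top Mv}$, then for all $f$ and $a$,*
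$$\operatorname{Var}f\le2e^{2K^2\Lambda}\mathcal E(f),\qquad\mathbb Ee^{a^\top v}\le e^{K\|a\|^2}.$$

*Proof.* We adapt Bauerschmidt and Bodineau (2019), and at first allow an additional linear term in the exponent. Let $L=I/(4K)-2O$, so that $0\preceq L\preceq I/(2K)$. Put $h=L^{1/2}v+N(0,I)$.

Given $h$, the off-block interaction cancels. The blocks are then independent, and $\operatorname{Cov}(v\mid h)\preceq KI$. The negative log density of $h$ has Hessian $I-L^{1/2}\operatorname{Cov}(v\mid h)L^{1/2}\succeq I/2$. The Brascamp–Lieb and Cauchy–Schwarz inequalities give
$$\operatorname{Var}\mathbb E(f\mid h)\le2\,\mathbb E\|L^{1/2}\operatorname{Cov}(v,f\mid h)\|^2\le\mathbb E\operatorname{Var}(f\mid h).$$
Hence
$$\operatorname{Var}f\le2\,\mathbb E\operatorname{Var}(f\mid h). \tag{S.6}$$

Given $h$, the law of each block is a product measure times a density whose logarithm has oscillation at most $2K^2\Lambda$. Comparison with that product measure, followed by tensorization over blocks, gives
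$$\mathbb E\operatorname{Var}(f\mid h)\le e^{2K^2\Lambda}\sum_i\mathbb E\operatorname{Var}(f\mid v_{-i},h)\le e^{2K^2\Lambda}\mathcal E(f).$$
This proves the first claim.

By (S.6), $\operatorname{Var}(a^\top v)\le2K\|a\|^2$ for every linear term. Without a linear term, $\mathbb Ev=0$. Integrating the second derivative of $t\mapsto\log\mathbb Ee^{ta^\top v}$ twice proves the second claim. ∎

Let $z'$ be a posterior draw given an $M$-observation. Put $v=(z-z')/2$ and $V=\operatorname{supp}v$. Given the observation, $z$ and $z'$ are independent with law (2.2). Multiplying the two densities shows that

$$\text{given the observation and }z+z',\quad v_V\text{ has probability proportional to }e^{-v^\top Mv}. \tag{S.7}$$

**Proposition 1.** *Let $0\le s\le S$ and $M\succeq\Omega_{s-1}$, where $\Omega_{-1}=\Omega_0$. With probability $1-O(m^{-20})$, the set $V$ is $s$-tame and $\|J_sv\|_\infty\le\delta^{1/3}$. If $M\succeq\Omega_s$, then also*
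$$\mathbb E|V|\le\sum_i\mu_i^s+O(m^{-19}). \tag{S.8}$$

*Proof.* The first claim is trivial for $s=0$. Assume it for $s$, and let $M\succeq\Omega_s$. On the event in that claim, let $\mathcal F$ be the family of $s$-components of $v$. Off that event, let $\mathcal F$ be empty.

Degrade the observation to an $\Omega_s$-observation $Y_s$. The pairs $(z,Y_s)$ and $(z',Y_s)$ have the same law. Thus $Y_s-\Omega_sz'$ and $Y_s-\Omega_sz$ are both $N(0,\Omega_s)$, and their difference is $2\Omega_sv$. By convexity,
$$\mathbb Ee^{a^\top\Omega_sv}\le e^{a^\top\Omega_sa/2}\quad\text{for every fixed }a.$$

Take $\mathcal A$ with $\mathbb P(\mathcal F\supseteq\mathcal A)>0$. Put $a=\sum_{u\in\mathcal A}u$ and $E=\sum_{u\in\mathcal A}u^\top\Omega_su$. The matrix $\Omega_s-J_s$ vanishes between different $s$-components, and $|u^\top J_su|\le K\delta|u|$ for each cluster. Therefore, when $\mathcal F\supseteq\mathcal A$,
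$$a^\top\Omega_sv\ge E-(K\delta+\delta^{1/3})|a|,\qquad a^\top\Omega_sa\le E+(K\delta+\delta^{1/2})|a|.$$
Markov's inequality now gives
$$\mathbb P(\mathcal F\supseteq\mathcal A)\le e^{|a|-E/2}\le\prod_{u\in\mathcal A}m^{-2\omega|u|}W_s(u).$$
Taking $\mathcal A$ to be a single cluster and summing proves (S.8).

Now let $s<S$. Since $\mu^s\le m^{-\eta}d^{s+1}$, Lemma 2 applies with $q=W_s$ and $\theta=\omega$. So $V$ is $(s+1)$-tame with probability $1-O(m^{-20})$.

It remains to bound $J_{s+1}v$. First let $M=\Omega_s$, and suppose that $V$ is both $s$-tame and $(s+1)$-tame. With the $s$-components as blocks, the off-block part of $M_{VV}$ has norm at most $2\delta^{1/2}$. Each row of $J_{s+1}$ has norm at most $\delta^{1/2}$ on $V$. By (S.7) and Lemma 3, the conditional probability that $\|J_{s+1}v\|_\infty>\delta^{1/3}/2$ is at most $2m\exp\{-\delta^{-1/3}/(16K)\}$.

For general $M\succeq\Omega_s$, draw $z''$ from the posterior given $Y_s$. Each of $(z,z'')$ and $(z',z'')$ has the law just treated. The triangle inequality gives $\|J_{s+1}v\|_\infty\le\delta^{1/3}$ with probability $1-O(m^{-20})$. ∎

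### S4. Annealing follows the schedule

**Proposition 2.** $\ \mathbb E\|\hat\alpha-\alpha\|_1\le\min_{s\le S}\sum_i\mu_i^s+O(m^{-3})$.

*Proof.* Let $M$ lie on the segment from $\Omega_s$ to $\Omega_{s+1}$, and let $\nu$ be its posterior. Given the observation, let $\psi$ be the probability that $V$ is not both $s$-tame and $(s+1)$-tame. By Proposition 1, $\mathbb E\psi=O(m^{-20})$.

When $V$ is tame in both senses, use its $(s+1)$-components as blocks. The off-block part of $M_{VV}$ equals that of a convex combination of $(J_s)_{VV}$ and $(J_{s+1})_{VV}$. Its norm is thus at most $2\delta^{1/2}$, and Lemma 3 applies to (S.7).

We have $\operatorname{Var}_\nu f=\frac12\mathbb E_\nu(f(z)-f(z'))^2$. Given $z+z'$, the two draws have the same law, so the conditional mean of $(f(z)-f(z'))^2$ is at most $4\operatorname{Var}(f(z)\mid z+z')$. Conditioning on $z+z'$ can only reduce the expected conditional variances in $\mathcal E$. Hence, for $0\le f\le2$,
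$$\operatorname{Var}_\nu f\le4e^{2K^2\Lambda}\mathcal E_\nu(f)+2\psi. \tag{S.9}$$

Consecutive matrices on the path differ by at most $\Lambda m^{-6}$ in each entry. Except with exponentially small probability, every coordinate of every noise increment is at most $m^{-2}$ in absolute value. Consecutive log likelihoods then differ uniformly by $O(1/m)$. So the density $f_0$ of the previous posterior with respect to $\nu$ is at most 2.

The Gibbs kernel $\mathsf P$ is an average of orthogonal projections in $L^2(\nu)$, and $\mathcal E_\nu(f)=m\langle f,(I-\mathsf P)f\rangle$. The density $f_n=\mathsf P^nf_0$ therefore satisfies $0\le f_n\le2$ and
$$\mathcal E_\nu(f_n)\le m\max_{0\le x\le1}(1-x)x^{2n}\operatorname{Var}_\nu f_0\le m/(2n).$$
By (S.9), $n$ updates carry the previous posterior to within $(2m^{-20}+2\psi)^{1/2}$ of $\nu$ in total variation.

Markov kernels contract total variation, so these errors add over the $Sm^6$ steps. The expected distance between the law of $\hat z$ and the posterior at $\Omega_S$ is therefore $O(m^{-4})$. Now apply (S.8) with $M=\Omega_S$. ∎

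### S5. A failing stage makes recovery impossible

**Proposition 3.** *Suppose that $s$ is the first stage that does not pass, and let $\tau=1+\varepsilon$. Then $\Psi(\tau\sigma)=o(1)$ and $B(\tau\sigma)\ge m^{1-s\omega}$.*

*Proof.* **Step 1: many clusters gain little from the last $\ell$ stages.** For $j\le\ell$, (S.2) gives $\sum_i\mu_i^j\le4m\rho\le h_j$. Hence $r=s-\ell\ge1$. Because the earlier stages pass, (2.4) gives
$$\operatorname{tr}D_s\le(s+1)m^{1-s\omega}. \tag{S.10}$$

Let $\mathcal U=\{u\in\mathcal C_r:\ u^\top(R_s-R_r)u\le2\eta\log m\}$. On $\mathcal C_r\setminus\mathcal U$ we have $W_s\le m^{-\eta}W_r$. Together with (S.2), this gives
$$h_s<\sum_i\mu_i^s\le K\sum_{u\in\mathcal U}W_r(u)+2m^{-\eta/2}h_r.$$
Since $h_r\le m^{0.08\eta}h_s$, we conclude that
$$\sum_{u\in\mathcal U}W_r(u)\ge h_s/(2K). \tag{S.11}$$

**Step 2: a thinning process.** Let $k=\lfloor m^{\eta_r-4\omega}\rfloor$, and give each coordinate an independent uniform color among $k$. Independently, let $v^0$ have independent entries equal to $+1$ and $-1$ with probability $k\rho$ each, and to $0$ otherwise. Let $\mathcal F_0$ be the family of its $0$-components.

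For $j=1,\dots,r$, call a $j$-component $u$ of $v^{j-1}$ *eligible* if it has one color and $|u|\le K$. Keep each eligible component independently with probability
$$\bar\Phi\big(\{u^\top(R_j-R_{j-1})u\}^{1/2}\big),$$
where $\bar\Phi$ is the standard normal tail. Let $\mathcal F_j$ be the kept family and $v^j$ its sum. The decisions may be made with independent coins indexed by the pairs $(j,u)$.

If $u\in\mathcal F_j$, then its $j'$-components belong to $\mathcal F_{j'}$ for every $j'\le j$, because the graphs are nested. For $u\in\mathcal C_j$, let $\bar q_j(u)$ be the probability of the following event $A_j(u)$: the vector $v^0$ agrees with $u$ on its support, that support has one color, and the coins of all $j'$-components of $u$ succeed for $1\le j'\le j$. Clusters with disjoint supports use independent randomness, so
$$\mathbb P(\mathcal F_j\supseteq\mathcal A)\le\prod_{u\in\mathcal A}\bar q_j(u). \tag{S.12}$$

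The first two requirements of $A_j(u)$ have probability $k\rho^{|u|}$. The quadratic forms in its boundedly many coins add up to $u^\top R_ju+O(\delta)$. Also $m^{-o(1)}e^{-t^2/2}\le\bar\Phi(t)\le e^{-t^2/2}$ for $0\le t=O(\sqrt{\log m})$. Hence, for $j\le r$,
$$m^{-o(1)}kW_j(u)\le\bar q_j(u)\le2kW_j(u),\qquad\sum_{u\ni i}\bar q_j(u)\le2\delta^4d_i^{j+1}. \tag{S.13}$$

Apply Lemma 2 with $q=\bar q_{j-1}/(2\delta)$ and $\theta=\omega/(4K)$. With probability tending to one, the support of $v^{j-1}$ is $j$-weak for all $1\le j\le r$. The supports decrease, so it is also $(j-1)$-weak.

**Step 3: the survivors are numerous and their cross terms are small.** Fix $u\in\mathcal C_r$. Run the process with $v^0$ replaced by zero on $\operatorname{supp}u$, and call the result $\tilde v^j$. This process is independent of $A_r(u)$ and also obeys (S.12).

By (S.1) and (S.13), the probability that some $\tilde v^{j-1}$, $j\le r$, is nonzero at a $\mathcal G_j$-neighbor of $\operatorname{supp}u$ is $O(\delta^2\log m)$. If this does not happen and $A_r(u)$ occurs, induction gives $v^j=\tilde v^j+u$ for all $j\le r$, and $u\in\mathcal F_r$. Therefore $\mathbb P(u\in\mathcal F_r)\ge(1-o(1))\bar q_r(u)$.

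Put $N=|\mathcal F_r\cap\mathcal U|$ and $\bar N=\sum_{u\in\mathcal U}\bar q_r(u)$. Since $\eta_r-\eta_s=8\omega$, (S.11) and (S.13) give
$$\bar N\ge m^{1-s\omega+2\omega}\ge m^{\eta/2}. \tag{S.14}$$
We have $\mathbb EN\ge(1-o(1))\bar N$, and $\mathbb EN^2\le\bar N^2+\bar N$ by (S.12). So $N/\bar N\to1$ in probability.

Let $v$ now denote the sum of the members of $\mathcal F_r\cap\mathcal U$. Let $\Xi=\sum u^\top R_su'$, over ordered pairs of distinct members. Reversing the signs of the whole trajectory on the support of one member of $\mathcal F_r$ preserves its probability. Indeed, every component at every stage lies inside that support or is disjoint from it. Thus, given the members up to sign, their signs are independent and uniform. As $\mathcal U=-\mathcal U$,
$$\mathbb E\Xi^2\le2\sum_{u,u'\in\mathcal U}\bar q_r(u)\bar q_r(u')(u^\top R_su')^2.$$

By (S.13) and the Cauchy–Schwarz inequality,
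$$\sum_{u'}\bar q_r(u')u'u'^\top\preceq2K\delta^4D_{r+1}\preceq m^{\ell\omega}D_s.$$
With (S.1) and (S.14), this gives $\mathbb E\Xi^2=O(m^{\ell\omega}\bar N\log m)=o(\bar N^2)$. Therefore
$$v^\top\Omega_sv=\sum_{u\in\mathcal F_r\cap\mathcal U}(\lambda|u|+u^\top R_su)+o_P(\bar N). \tag{S.15}$$

**Step 4: the noise drives the process.** Let $\zeta\sim N(0,I)$ and $g_0=0$, and let $g_j-g_{j-1}\sim N(0,R_j-R_{j-1})$ for $1\le j\le s$. Take $\zeta$, these increments, the colors and $z$ to be independent. Then
$$\tau^{-2}\Omega_sz-\tau^{-1}(\sqrt\lambda\,\zeta+g_s)$$
is a $(\tau^{-2}\Omega_s)$-observation. Let $\nu_s$ be its posterior. We realize the process of Step 2 on this probability space.

Choose $t_{\pm1}$ with $\mathbb P(z_i=\pm1)\bar\Phi(t_{\pm1})=k\rho$, and set $v_i^0=z_i\mathbf 1\{z_i\zeta_i\ge t_{z_i}\}$. Since $k\rho\le m^{2\eta-c-\omega}$, we have $\sqrt\lambda\,t_{\pm1}\ge2(c-2\eta)\log m$.

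At stage $j$, condition on the past and list the eligible components $u_1,u_2,\dots$. The vector with entries $u_a^\top(g_j-g_{j-1})$ is centered normal with some covariance $\Gamma$. Write it as $\Gamma^{1/2}Z$ with $Z$ standard normal, using extra randomness if $\Gamma$ is singular. Keep $u_a$ exactly when $Z_a\ge\Gamma_{aa}^{1/2}$. These decisions have the law required in Step 2.

The off-diagonal entries of $\Gamma$ are $u_a^\top(J_j-J_{j-1})u_{a'}$. When the support of $v^{j-1}$ is $j$-weak and $(j-1)$-weak, it follows that
$$\|\Gamma^{1/2}-(\operatorname{diag}\Gamma)^{1/2}\|\le\|\Gamma-\operatorname{diag}\Gamma\|^{1/2}=O(\delta^{1/4}).$$
By a Gaussian union bound, with probability tending to one every kept component at every stage has $u_a^\top(g_j-g_{j-1})\ge\Gamma_{aa}-1$. Adding over stages and components, every $u\in\mathcal F_r$ then satisfies
$$u^\top(\sqrt\lambda\,\zeta+g_r)\ge2(c-2\eta)|u|\log m+u^\top R_ru-O(1).$$

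The increment $g_s-g_r$ is independent of $v$, and $v^\top R_sv=O_P(\bar N\log m)$ by (S.15). So $v^\top(g_s-g_r)=o_P(\bar N)$. Using (S.15), the definition of $\mathcal U$ and $\varepsilon c\ge10\eta$, we obtain
$$\begin{aligned}\Delta&:=\tau v^\top(\sqrt\lambda\,\zeta+g_s)-v^\top\Omega_sv\\&\ge\sum_{u\in\mathcal F_r\cap\mathcal U}\{(2\varepsilon c-8\eta)|u|\log m-2\eta\log m-O(1)\}-o_P(\bar N)\\&\ge9\eta N\log m-o_P(\bar N).\end{aligned}$$

Since $v_i\in\{0,z_i\}$, the vector $z-2v$ is a sign vector. By (2.2), $\log\{\nu_s(z-2v)/\nu_s(z)\}=2\Delta/\tau^2+O(N)$. As $\nu_s(z-2v)\le1$,
$$\mathbb P\{-\log\nu_s(z)\ge\bar N\}\to1. \tag{S.16}$$

**Step 5: removing the blur.** At noise level $\tau\sigma$, the full data are equivalent to two conditionally independent observations
$$Y'=z+N(0,\tau^2I/\lambda),\qquad Y''=z+N(0,\tau^2R^{-1}).$$
Let $\nu$ be their posterior. With an independent $\xi\sim N(0,\tau^2D_s)$, the pair $(Y',Y''+\xi)$ is equivalent to a $(\tau^{-2}\Omega_s)$-observation. Its posterior $\nu_s$ thus satisfies (S.16).

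Put $\iota=\log\{\nu(z)/\nu_s(z)\}$. In terms of mutual information,
$$\mathbb E\iota=I(z;\xi\mid Y',Y''+\xi)\le I(\xi;\,Y''+\xi-z)=\tfrac12\log\det(I+D_sR)\le\tfrac12\Lambda\operatorname{tr}D_s .$$
This is $o(\bar N)$ by (S.10) and (S.14). Also $\mathbb Ee^{-\iota}=1$, so $\mathbb E\max(\iota,0)\le\mathbb E\iota+1=o(\bar N)$. Markov's inequality and (S.16) give
$$\mathbb P\{\nu(z)\le e^{-\bar N/2}\}\to1.$$
Any estimator is correct on this event with probability at most $e^{-\bar N/2}$. Hence $\Psi(\tau\sigma)=o(1)$.

The conditional entropy $\mathbb E\{-\log\nu(z)\}$ is at least $\bar N/3$. By Fano's inequality for each coordinate and concavity, it is at most $B\log(em/B)$, where $B=B(\tau\sigma)$. With (S.14), this forces $B\ge m^{1-s\omega}$. ∎

### S6. Proofs of the main results

*Proof of Theorem 1.* Consider first the critical range. If every stage passes, Proposition 2 bounds the expected number of errors by $h_S+O(m^{-3})\le m^{-\eta/2}$. This gives (a) and (c). If $s$ is the first failure, Proposition 3 gives (b). Part (c) follows because
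$$h_{s-1}+O(m^{-3})\le m^{-\eta/2}m^{1-s\omega}\le m^{-\eta/2}B((1+\varepsilon)\sigma).$$

If $\Lambda>4\kappa^{-1}\log m$, each coordinate of $\Omega^{-1}Y-z$ has variance at most $1/(4\log m)$. The expected number of errors is then at most $1/m$.

Finally, suppose that $\Lambda<\kappa\log m$. Write $Y=\Omega z-\sqrt{\kappa\Lambda}\,\zeta-g$, with independent $\zeta\sim N(0,I)$ and $g\sim N(0,\Omega-\kappa\Lambda I)$. Flipping $z_j$ changes the log likelihood by $2z_j(\sqrt{\kappa\Lambda}\,\zeta_j+g_j)-2\Omega_{jj}$.

By the law of large numbers and Markov's inequality, with probability tending to one at least $\min(\pi,1-\pi)m/2$ indices have two properties: flipping does not lower the prior, and $|g_j|\le\sqrt\Lambda(\log m)^{1/4}$. At such an index, the flip raises the posterior if
$$z_j\zeta_j>\sqrt{\log m}+\kappa^{-1/2}(\log m)^{1/4}.$$
Given $(z,g)$, these events are independent, each with probability $m^{-1/2-o(1)}$. So $z$ is a posterior mode with probability $o(1)$, and $\Psi((1+\varepsilon)\sigma)\le\Psi(\sigma)=o(1)$. ∎

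*Proof of Corollary 1.* If $\sigma\le\sigma_*/(1+\varepsilon)$, rejection would contradict Theorem 1(b) for large $m$. So the procedure accepts, and (a) follows. If $\sigma\ge\sigma_*$, acceptance would contradict Theorem 1(a). Rejection at $\sigma_*$ gives (b).

For (c), compute the verdict at the powers of $1+\varepsilon$. Only boundedly many lie in the critical range, and the verdict is explicit outside it. The largest accepted value lies in $[\sigma_*/(1+\varepsilon)^2,\sigma_*)$. ∎

*Proof of Corollary 2.* Let $\vartheta'$ be the grid point nearest to $\vartheta$, with design $X'$ and noise level $\sigma'$. By the chain rule, the Kullback–Leibler divergence from the joint law of labels and data under $\vartheta$ to that under $\vartheta'$ is a sum of at most $T$ expected divergences between normal laws. The polynomial bounds make it $o(1)$ when $C'$ is large. The same holds with both noise levels multiplied by $1+\varepsilon$.

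By Theorem 1(b), $\Lambda\ge\kappa\log m$ eventually. Also $\|X'/\sigma'-X/\sigma\|\to0$, so $X'$ satisfies Condition 2 with $\kappa/2$. By Pinsker's inequality, the optimal success probability under $\vartheta'$ at the inflated noise level stays bounded away from zero. Theorem 1 shows that the run at $\vartheta'$ accepts and returns $\alpha$ with probability tending to one under $\vartheta'$. By Pinsker's inequality again, the same holds under $\vartheta$. If $\alpha$ is on the list and is the unique MIO solution, it is the vector selected. ∎

## References

Bauerschmidt, R. and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis 276*, 2582–2588.

Chandrasekaran, G., R. Meka, and K. Stavropoulos (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Galanis, A. and D. Štefankovič (2026). Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416.

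Gao, M. and B. Aragam (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Hu, H. and Y. M. Lu (2020). The limiting Poisson law of massive MIMO detection with box relaxation. *IEEE Journal on Selected Areas in Information Theory 1*, 695–704.

Huang, B., S. Mohanty, A. Rajaraman, and D. X. Wu (2025). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. In *Proceedings of the 57th ACM Symposium on Theory of Computing*.

Jin, J., C.-H. Zhang, and Q. Zhang (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research 15*, 2723–2772.

Ke, Z. T., J. Jin, and J. Fan (2014). Covariate assisted screening and estimation. *The Annals of Statistics 42*, 2202–2242.

Ndaoud, M. and A. B. Tsybakov (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory 66*, 2517–2532.

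Papailiopoulos, D. (2026). Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405.

Park, B. and J. Vondrák (2023). A simple proof of the non-uniform Kahn–Kalai conjecture. arXiv:2306.12576.

Park, J. and H. T. Pham (2024). A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society 37*, 235–243.

Tropp, J. A. (2008). The random paving property for uniformly bounded matrices. *Studia Mathematica 185*, 67–82.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning 8*, 1–230.

Verdú, S. (1989). Computational complexity of optimum multiuser detection. *Algorithmica 4*, 303–312.

Zhang, L., Y. Zhang, C. Xi, and P. X.-K. Song. Optimally monitoring a network of sewage manholes in infectious disease surveillance. *Statistica Sinica*, doi:10.5705/ss.202022.0413.
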